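# Multiple Benefit Thresholds Problem in Undirected Social Networks: A Sublogarithmic Approximation for Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks, for each of several targets, for a cheapest seed set whose expected benefit reaches that target. Under the Independent Cascade model, greedy algorithms lose a logarithmic factor in cost, and set cover makes this loss unavoidable in directed networks. We show that it is avoidable when the influence probabilities are symmetric. For arbitrary node costs and benefits on an undirected network with $n$ nodes, our randomized algorithm returns nested seed sets that reach a $1-\epsilon$ fraction of every target at $O(\log^{2/3}(n/\epsilon))$ times the optimal cost. The factor is $O(\sqrt{\log(1/\epsilon)})$ when the costs differ by at most a constant factor. The running time is polynomial in the input size, in $1/\epsilon$, and in the ratio of the total benefit to the smallest target. The analysis rests on two new inequalities for bond percolation, the first of which also settles a conjecture of Gladkov and Zimin. We do not prove that our exponents are optimal.

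**Keywords:** social network; viral marketing; seed minimization; approximation algorithm; percolation

**MSC:** 68W25; 60K35; 90C27

## 1. Introduction

A company that advertises through a social network pays a few users to adopt a product and relies on them to persuade others. Kempe et al. [1] formalized this process and studied Influence Maximization (IM), in which the number of seeds is fixed. A planner often faces the reverse question: what is the least that must be spent to obtain a given return? This is the Influence Threshold (IT) problem [2].

Pham et al. [3] observed that users differ in cost and in benefit, and that a planner wants to compare several targets before choosing one. They introduced the MBT problem and gave a greedy algorithm, ESSM, whose cost guarantee is logarithmic. In directed networks this order cannot be improved unless NP ⊆ BPP, because set cover is a special case [4].

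The reduction from set cover uses one-way influence, whereas relations such as friendship and coauthorship are mutual. Our goal is to decide whether the logarithm is still necessary when every tie transmits equally well in both directions. We show that it is not, even with arbitrary costs and benefits.

Our contributions are as follows.

- For undirected networks, we compute nested seed sets that reach $(1-\epsilon)T_i$ for every threshold $T_i$ at
$$O\Big(\sqrt{\ln(1/\epsilon)}+\big(\ln(1/\epsilon)\ln R\big)^{1/3}\Big)$$
times the optimal cost. Here $R$ is the smaller of $n$ and the ratio of the largest to the smallest cost. The running time is polynomial in the input size, in $1/\epsilon$, and in the total benefit divided by the smallest threshold (Theorem 2). For inverse-polynomial $\epsilon$, the factor is $O(\log^{2/3}n)$.
- We prove a three-terminal inequality and a random-bipartition inequality for bond percolation on every finite graph (Lemmas 3 and 4). They explain why undirected ties cannot imitate a hard set system.
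- From the first inequality we derive a covariance bound that proves a conjecture of Gladkov and Zimin (Corollary 1).

**Organization.** Section 2 reviews earlier work. Section 3 contains the model, the algorithm and the proofs. Section 4 discusses the scope of the results, and Section 5 concludes.

## 2. Related Works

**Influence Maximization.** The greedy algorithm has ratio $1-1/e-\epsilon$ [1]. Reverse sampling [5] and its benefit-weighted version [6] make it efficient, and the ratio is now attainable in nearly linear time [7,8]. For undirected networks, Khanna and Lucier [9] improved the ratio by a small constant, and Schoenebeck and Tao [10] proved APX-hardness. De Azevedo and Hennebelle [11] separate weakly and strongly connected seeds in their study of adaptivity gaps. We use a division of the same kind for a different purpose.

**Influence Threshold.** Goyal et al. [2] gave a logarithmic bicriteria approximation. Kuhnle et al. [12] made this approach scalable, and Pham et al. [3] extended it to costs, benefits and several thresholds. We know of no published sublogarithmic guarantee for these problems on general undirected networks.

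**Percolation inequalities.** Our main external tool is the conditional correlation inequality of van den Berg, Häggström and Kahn [13], with consequences recorded by Kozma and Nitzan [14]. Gladkov and Zimin [15] showed that independent edges cannot simulate a single switch joining three vertices, and Gladkov [16] strengthened this. We need a version with relative error, because a rare event may carry most of the benefit.

## 3. Methodology

Table 1 lists the main notation.

**Table 1.** Table of symbols.

| Notation | Description |
|---|---|
| $c(v),\ b(v),\ \Gamma$ | Cost of $v$, benefit of $v$, and $\sum_v b(v)$ |
| $C_u$ | The open cluster of $u$ |
| $\mathbb B(S)$ | The expected benefit of $S$ |
| $S_i^*$ | An optimal seed set for $T_i$ |
| $x(C),\ c(x)$ | $\sum_{v\in C}x_v$ and $\sum_v c(v)x_v$, for a vector $x\ge0$ |
| $\mathrm{Po}(x)$ | A random set containing each $v$ independently with probability $1-e^{-x_v}$ |
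| $R$ | $\min\{n,\ c_{\max}/c_{\min}\}$ |

### 3.1. Independent Cascade Model

The network is an undirected graph $G=(V,E)$ with $n$ nodes. An edge $e$ transmits with probability $p_e$ in either direction. A cascade tests each edge at most once, so we may declare the edges *open* independently in advance. Write $X\leftrightarrow Y$ if an open path joins $X$ to $Y$. Then
$$\mathbb B(S)=\sum_{u\in V}b(u)\Pr[C_u\cap S\ne\emptyset].$$

We use Harris' inequality, which says that increasing functions of independent edges are positively correlated, and the following result. In it, clusters are regarded as sets of open edges.

**Lemma 1** ([13], Theorems 1.5 and 2.1). *Condition on $X\not\leftrightarrow Y$. Any two functions that are increasing in the cluster of $X$ and decreasing in the cluster of $Y$ are positively correlated.*

### 3.2. Problem Definition

**Definition 1** (MBT [3]). *Given costs $c>0$, benefits $b\ge0$ and thresholds $0<T_1\le\dots\le T_k\le\Gamma$, find for each $i$ a set of minimum cost with benefit at least $T_i$.*

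We allow the benefit to fall short by a factor $1-\epsilon$, where $0<\epsilon\le1/2$. The cost is compared with that of $S_i^*$, which reaches $T_i$ in full.

### 3.3. Our Proposed Algorithm

The algorithm divides the possible seeds into two classes. *Loosely connected* seeds can be replaced by a random sample of moderate intensity. *Tightly connected* seeds can be selected by repeatedly sampling from a linear program and solving it again.

#### 3.3.1. Benefit Sampling

For a function $\psi$ of vertex sets, put
$$\nu[\psi]=\sum_u b(u)\,\mathbb E\,\psi(C_u).$$
We write $\nu[\psi;\mathcal E]$ for $\nu[\psi\mathbf 1_{\mathcal E}]$ and $\nu(\mathcal E)$ for $\nu[\mathbf 1_{\mathcal E}]$. A benefit sample [6] is the cluster of a node chosen with probability proportional to $b$, and it has law $\nu/\Gamma$. Define
$$\Lambda(y)=\nu[\min\{1,y(C)\}].$$

Every program below optimizes $\nu[\psi]$ over a polytope with polynomially bounded coordinates. The integrand takes values in $[0,1]$ and is 1-Lipschitz in each coordinate. It is concave when maximized and convex when minimized.

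By Hoeffding's inequality and a union bound over a grid, $\mathrm{poly}(n,\Gamma/\tau,\ln(1/\delta))$ fresh samples approximate such an objective uniformly within $\tau/10$, with probability at least $1-\delta$. The same holds for all $2^n$ values of $\mathbb B$. Thus every optimization below can be carried out to additive error $\tau$ in polynomial time. We condition on the success of all these estimates.

**Lemma 2** (Pipage rounding [17]). *Given $x\ge0$ and a set $A$, one can find a set $S$ in the support of $x$ such that*
$$\mathbb B(A\cup S)\ge\nu\big[1-\mathbf 1_{C\cap A=\emptyset}\,e^{-x(C)}\big]-\tau.$$
*After at most one vertex is removed, $S$ costs at most $c(x)$. Such a set also exists with $\tau=0$.*

**Proof.** Start with the inclusion probabilities of $\mathrm{Po}(x)$. The expected coverage is convex along any direction that changes two probabilities and preserves the expected cost. Move to the better endpoint until at most one probability is fractional, and round that one up. Apply this to the samples for the algorithm, and to $\nu$ itself for existence. □

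We call this set $\mathrm{Round}(x,A)$.

#### 3.3.2. The Algorithm

Let $L_0$ be a sufficiently large absolute constant, and set
$$L=2\ln(1/\epsilon)+L_0,\qquad a=\sqrt L+(L\ln R)^{1/3},\qquad t=3a,\qquad \tau=e^{-L}T_1,$$
$$J=\lfloor16\ln R/a\rfloor+1,\qquad h=8LJ,\qquad \beta=1024h/a,\qquad N=\lceil\log_2L\rceil.$$
Since $a^2\ge L$ and $a^3\ge L\ln R$, we have $\beta=O(a)$.

For $p,q\ge0$, define
$$F(p,q)=\sup_{\theta\ge0}e^{-\theta}\big((1+\theta)(1-q)-p\big)=
\begin{cases}(1-q)e^{-p/(1-q)},&q<1,\\0,&q\ge1.\end{cases}$$
The first expression shows that $F$ is convex and 1-Lipschitz in each argument. The second gives
$$F(p,q)\ge e^{-2p-2q}\qquad(q\le1/2).\tag{1}$$

Algorithm 1 handles one budget $Q$. Its candidate seeds form a set $P$ whose costs lie in $[Q/(2n),Q]$ and differ by a factor of at most $R$. All vectors in it are nonnegative and supported on $P$.

**Algorithm 1:** Seed selection for one budget.

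1. Find $y$ maximizing $\Lambda(y)$ subject to $c(y)\le Q$.
2. If $\ln R>L^2$, return $\mathrm{Round}(Ly,\emptyset)$.
3. Estimate $\pi(v)=\mathbb E\,e^{-ty(C_v)}$ by simulation. Choose $H\subseteq P$ so that $\pi\le e^{-a}$ on $H$ and $\pi\ge e^{-a}/2$ on $P\setminus H$.
4. Find $(x,w_0)$ maximizing $\Phi(x,w_0)=\nu[1-F(x(C),w_0(C))]$ subject to $x\ge ty$, $c(x)\le2tQ$, $c(w_0)\le Q$, and $w_0$ supported on $H$.
5. Let $\mathcal F_0=\{C:w_0(C)\ge1/2\}$. For $i=0,\dots,N-1$:
   - Draw independent trials $A_i\sim\mathrm{Po}(\beta w_i)$. Replace a trial by $\emptyset$ if it costs more than $4\beta c(w_i)$.
   - Among the trials, and among vectors $w_{i+1}$ supported on $H$ with $c(w_{i+1})\le2^{-i-1}Q$, minimize
   $$D_i=\nu\big[e^{-ty(C)}(1-w_{i+1}(C))^+;\ C\in\mathcal F_i,\ C\cap A_i=\emptyset\big].$$
   - Let $\mathcal F_{i+1}=\{C\in\mathcal F_i:C\cap A_i=\emptyset,\ w_{i+1}(C)\ge1/2\}$.
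6. With $A=\bigcup_iA_i$, return $A\cup\mathrm{Round}(2x+2w_0+2Lw_N,\ A)$.

The number of trials is logarithmic in the inverse of the permitted failure probability. Algorithm 2 combines the budgets by the usual doubling argument.

**Algorithm 2:** Seed sets for all thresholds.

1. For each power of two $Q\in[c_{\min},4c(V)]$, let $P=\{v:c(v)\le Q/2\}$ and temporarily raise all costs below $Q/(2n)$ to that value. Run Algorithm 1 to obtain $Y_Q$, and estimate $\mathbb B(Y_Q)$ within $\epsilon T_1/4$.
2. Let $Q_i$ be the least $Q$ whose estimate is at least $(1-3\epsilon/4)T_i$.
3. Return $S_i=\bigcup_{Q\le Q_i}Y_Q$ for $i=1,\dots,k$.

For the analysis of Algorithm 1, let $O\subseteq P$ maximize the benefit subject to $c(O)\le Q$, and assume $\mathbb B(O)\ge T_1$. Let $M$ be the optimal value in step 1. Lemma 2 gives $(1-1/e)M\le2\mathbb B(O)$. Hence
$$\mathbb B(O)\le M\le4\mathbb B(O),\qquad\tau\le e^{-L}M.\tag{2}$$

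#### 3.3.3. Two Percolation Inequalities

Both inequalities are proved by induction on the number of edges of a multigraph with a set $A$ of terminals. By continuity, we may assume that all edge probabilities lie in $(0,1)$.

For a nonterminal $v$ and $X\subseteq A$, define
$$\phi(X)=\Pr[v\leftrightarrow X\mid X\not\leftrightarrow A\setminus X].$$
For disjoint $X,Y\subseteq A$, let $\mathcal S$ be the event that $X$, $Y$ and $A\setminus(X\cup Y)$ are mutually disconnected. Then
$$\phi(X)+\phi(Y)\le\Pr[v\leftrightarrow X\cup Y\mid\mathcal S]\le\phi(X\cup Y).\tag{3}$$
This is the argument of [14, Lemma 2]. Given $X\not\leftrightarrow A\setminus X$, the event $\mathcal S$ is decreasing in the cluster of $A\setminus X$. Lemma 1 therefore gives $\phi(X)\le\Pr[v\leftrightarrow X\mid\mathcal S]$, and likewise for $Y$. Given $X\cup Y\not\leftrightarrow A\setminus(X\cup Y)$, the event $\mathcal S$ is decreasing in the cluster of $X\cup Y$, which gives the second inequality.

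Now let an edge of probability $p$ join a terminal $s$ to $v$. Let $\mathcal D$ be an event that only prescribes disconnections among terminals. Its probability is a positive affine function of $p\in[0,1]$.

Let $d_{\mathcal D}$ be the conditional probability, given $\mathcal D$, that joining $s$ to $v$ destroys $\mathcal D$. Adding a parallel edge of probability $\theta$ replaces $p$ by $p+\theta(1-p)$ and multiplies $\Pr[\mathcal D]$ by $1-\theta d_{\mathcal D}$. Consequently,
$$(1-p)(-\ln\Pr[\mathcal D])'=d_{\mathcal D},\qquad(1-p)^2(-\ln\Pr[\mathcal D])''=d_{\mathcal D}^2.\tag{4}$$
If $\mathcal D$ separates $Y$ from $A\setminus Y$ and $s\notin Y$, then $d_{\mathcal D}=\phi(Y)$.

The values $p=0$ and $p=1$ delete and contract the edge, so induction covers both. To prove an inequality $\Psi\ge0$, it therefore suffices to check that at every interior critical point either $\Psi''<0$ or $\Psi$ is constant.

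**Lemma 3** (Three terminals). *Let $u,o,g$ be distinct vertices. Let $I_0$ be the probability that they are mutually disconnected, and let $I_s$ be the probability that $s$ is disconnected from the other two. If $K\ge3$ and $2/K^2<\eta<1$, then*
$$I_0^{K+1}\le I_g^K\,I_o\,I_u^{1-\eta}.\tag{5}$$
*In particular,*
$$\Pr[u\text{ is joined to exactly one of }o,g]\ge\tfrac18\Pr[o\not\leftrightarrow g]\,\Pr[u\leftrightarrow\{o,g\}].\tag{6}$$

**Proof.** Put
$$\Psi=K\ln I_g+\ln I_o+(1-\eta)\ln I_u-(K+1)\ln I_0.$$
If $u$ has no edges, then $\Psi=0$. An edge $ug$ of probability $p$ contributes $-\eta\ln(1-p)\ge0$ to $\Psi$. An edge $uo$ contributes $-(K-1+\eta)\ln(1-p)\ge0$. Such edges may be deleted.

It remains to consider an edge from $u$ to a nonterminal $v$. Put $\alpha=\phi(\{g\})$, $\gamma=\phi(\{o\})$ and $d=\phi(\{o,g\})$. Let $d_0$ be the quantity in (4) for mutual disconnection. By (3), $d_0\ge\alpha+\gamma$.

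Set $\Delta=(1-\eta)d-\alpha$. At a critical point, (4) gives
$$d_0=\alpha+\frac{\Delta+\gamma}{K+1},\qquad\text{so}\qquad\Delta\ge K\gamma\ge0.$$
Also $(1-\eta)d^2=(\alpha+\Delta)^2/(1-\eta)\ge(\alpha+\Delta)^2+\eta\alpha^2$. Therefore
$$\begin{aligned}
(1-p)^2\Psi''&=(K+1)d_0^2-K\alpha^2-\gamma^2-(1-\eta)d^2\\
&\le2\alpha\gamma+\frac{(\Delta+\gamma)^2}{K+1}-\Delta^2-\eta\alpha^2\\
&\le\frac{2\alpha\Delta}{K}-\frac{\Delta^2}{2}-\eta\alpha^2.
\end{aligned}$$
The last quadratic form is negative definite because $\eta>2/K^2$. If $\alpha=\Delta=0$, then $\gamma=d=d_0=0$, so all four affine probabilities are constant. This proves (5).

Take $K=3$ and $\eta=1/2$. Since $I_o,I_g\le\Pr[o\not\leftrightarrow g]$, we get $I_0\le\Pr[o\not\leftrightarrow g]\,I_u^{1/8}$. The left side of (6) equals $\Pr[o\not\leftrightarrow g]-I_0$, and $1-I_u^{1/8}\ge(1-I_u)/8$. □

The next consequence is not needed by the algorithm. It says that two users adopt almost independently unless they are likely to share an unseeded cluster.

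**Corollary 1.** *On every finite undirected graph, with $z=\Pr[u\leftrightarrow o,\ u\not\leftrightarrow g]$,*
$$\Pr[u\leftrightarrow g,\ o\leftrightarrow g]-\Pr[u\leftrightarrow g]\Pr[o\leftrightarrow g]\le5z^{2/3}.$$

**Proof.** We have $I_g=I_0+z$. Passing to complements shows that the covariance is at most $I_0+z-I_uI_o$, so we may assume $I_0>0$. Apply (5) with $\eta=e/K^2$ and use $I_u\ge I_0$:
$$I_uI_o\ge I_0(1+z/I_0)^{-K}I_0^\eta\ge I_0-Kz-\eta I_0\ln(1/I_0)\ge I_0-Kz-K^{-2}.$$
Choose $K=3z^{-1/3}$, or let $K\to\infty$ if $z=0$. □

Gladkov and Zimin conjectured, in an equivalent form, that this covariance tends to zero uniformly as $z\to0$ ([15, Conjecture 6.3], [16, Conjecture 10.1]).

**Lemma 4** (Random bipartition). *Let $\kappa(X)=-\ln\Pr[X\not\leftrightarrow A\setminus X]$. For a uniformly random $X\subseteq A$,*
$$\mathbb E\,\kappa(X)\ge\frac18\sum_{s\in A}\kappa(\{s\}).$$

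**Proof.** Let $\Psi$ be the left side minus the right side. It vanishes if no edge meets $A$. An edge between terminals contributes $-(1/2-2/8)\ln(1-p)\ge0$ and may be deleted.

Consider an edge from $s\in A$ to a nonterminal $v$. The side $Y$ of the bipartition not containing $s$ is a uniform subset of $A\setminus\{s\}$. Put
$$d=\phi(A\setminus\{s\}),\qquad\Sigma=\sum_{s'\ne s}\phi(\{s'\}),\qquad\lambda=\sum_{s'\in Y}\phi(\{s'\}).$$
By (3), $\Sigma\le d$ and $\phi(Y)=\lambda+\zeta$ with $0\le\zeta\le d-\Sigma$. Hence
$$\phi(Y)^2\le\Sigma\lambda+(d+\Sigma)\zeta.$$
At a critical point, $\mathbb E\phi(Y)=(d+\Sigma)/8$, while $\mathbb E\lambda=\Sigma/2$. It follows that
$$(1-p)^2\Psi''\le\mathbb E\phi(Y)^2-\frac{d^2}{8}\le\frac{(d+\Sigma)^2-d^2}{8}-\frac{d\Sigma}{2}\le-\frac{d\Sigma}{8}.$$
This is negative if $\Sigma>0$. If $\Sigma=0$, every path from $v$ to a terminal meets $s$ first, so $\Psi$ is constant. □

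#### 3.3.4. Loosely Connected Seeds

Inequality (6) concerns one seed. The next lemma sums it over many seeds without losing a factor equal to their number.

**Lemma 5.** *Let $X\subseteq P$, and let $\mathcal E$ be the event that $C\cap X$ is a single vertex of $P\setminus H$. For every integer $r\ge1$,*
$$\nu(\mathcal E)\le32e^a\Big(\nu[e^{-ty(C)};\mathcal E]+r\,\nu[1-e^{-ty(C)};C\cap X=\emptyset]\Big)+2^{1-r}\mathbb B(X).$$

**Proof.** It suffices to prove the inequality for the cluster of one user. Attach a new root to that user by an edge of probability $1/2$, and let $C$ be the set of original vertices joined to the root. This halves every term.

We expose $C$ gradually. The current graph $G'$ is obtained by deleting vertices, merging vertices into the root, and changing the probabilities of edges at the root. The root carries the total $y$-weight merged into it. We maintain
$$\Pr\nolimits_{G'}[\text{root}\leftrightarrow o]\le1/2\qquad\text{for all remaining }o\in X.\tag{7}$$
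Loops and edges of probability zero are discarded. Repeat the following steps until the process stops or the root has no edges.

- If equality holds in (7) for some $o$, *test* $o$ by revealing its cluster. Stop if it contains the root, and otherwise delete it.
- Otherwise choose an edge at the root, of probability $p$. Let $p^+\in[p,1]$ be the largest value that preserves (7). Replace $p$ by $p^+$ with probability $p/p^+$, and by $0$ otherwise. Contract the edge if its new probability is $1$.

The second step either removes an edge or is followed by a test, so the process terminates. No vertex of $X$ is merged into the root. Given the history, $C$ has the law of the root's cluster in $G'$.

Consider the moment before a test of $o\notin H$. Harris' inequality and (7) give
$$\mathbb E_{G'}e^{-ty(C_o)}\ge\tfrac12\,\mathbb E_{G'-\text{root}}\,e^{-ty(C_o)}\ge\tfrac12\pi(o)\ge e^{-a}/4.$$
Condition on the union of the clusters of $X\setminus\{o\}$, and suppose it contains neither $o$ nor the root. Deleting it preserves the last lower bound.

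In the remaining graph, add a vertex $g$ joined to each $v$ with probability $1-e^{-ty_v}$. Then $\Pr[o\not\leftrightarrow g]\ge e^{-a}/4$. Apply (6) to the root, $o$ and $g$, and average over the conditioning:
$$\Pr\nolimits_{G'}[C\cap X=\{o\}]\le32e^a\Big(\mathbb E_{G'}[e^{-ty(C)};C\cap X=\{o\}]+\mathbb E_{G'}[1-e^{-ty(C)};C\cap X=\emptyset]\Big).\tag{8}$$

On $\mathcal E$, the process ends with a successful test of the unique vertex of $C\cap X$. Sum (8) over those of the first $r$ tests that concern vertices outside $H$, and take expectations. No vertex is tested twice, so this gives the first two terms of the lemma.

Finally, each test succeeds with probability $1/2$. The probability of more than $r$ tests is therefore at most $2^{-r}$ times the probability of at least one test. The latter is at most $2\Pr[C\cap X\ne\emptyset]$. □

**Lemma 6.** *The program in step 4 has value at least $\mathbb B(O)-2e^{-L}M$.*

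**Proof.** Put $\xi=\nu[\min\{1,y(C)\};C\cap O=\emptyset]$. Since $\Lambda(y)\ge\mathbb B(O)-\tau$,
$$\nu(C\cap O\ne\emptyset,\ y(C)<1/2)\le2(\xi+\tau).\tag{9}$$
Obtain $X$ from $O$ by deleting each vertex of $O\setminus H$ independently with probability $s=e^{-t}$. Let $\ell=\mathbb B(O)-\mathbb E\,\mathbb B(X)$.

A cluster that meets $O$ in $j\ge1$ vertices, all outside $H$, is lost with probability $s^j$. It belongs to $\mathcal E$ with probability $j(1-s)s^{j-1}$. Thus
$$\ell\le2s\,\mathbb E\,\nu(\mathcal E).$$

Apply Lemma 5 with $r=\lceil2L\rceil$. By (9),
$$\nu[e^{-ty(C)};\mathcal E]\le e^{-3a/2}\nu(\mathcal E)+2(\xi+\tau).$$
Moreover,
$$\mathbb E\,\nu[1-e^{-ty(C)};C\cap X=\emptyset]\le t\xi+\ell.$$
Since $32e^{-a/2}\le1/2$, the term containing $\nu(\mathcal E)$ can be absorbed on the left. We obtain
$$\ell\le128e^{-2a}\big((2+rt)\xi+2\tau+r\ell\big)+e^{-L}M.$$
Now $rt=O(a^3)$ and $a\ge\sqrt{L_0}$. For large $L_0$, the first term is at most $(\xi+\tau+\ell)/4$. By (2),
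$$\ell\le\xi/3+2e^{-L}M.$$

The pair $x=ty+t\mathbf 1_{O\setminus H}$, $w_0=\mathbf 1_{O\cap H}$ is feasible. Clusters meeting $O$ contribute at least $\mathbb B(O)-\ell$ to its value, and the other clusters contribute at least $\xi/2$. □

#### 3.3.5. Tightly Connected Seeds

Form $G^+$ by adding to $G$ a vertex $g$, joined to each $v$ with probability $1-e^{-ty_v}$. Then $\Pr[v\not\leftrightarrow g]=\pi(v)\le e^{-a}$ for $v\in H$.

For $A\subseteq V$, let $U_A$ be the set of vertices of $V$ disconnected from $A\cup\{g\}$. For a vector $z\ge0$, define
$$Z_A(z)=\mathbb E\,e^{z(U_A)}.$$
Let $\Pr_{A,z}$ be the measure with density $e^{z(U_A)}/Z_A(z)$, and put
$$\mu_v(A,z)=\Pr\nolimits_{A,z}[v\in U_A]=\frac{\partial}{\partial z_v}\ln Z_A(z).$$
These measures are used only in the analysis.

**Lemma 7.** *The following statements hold.*

(a) *Increasing functions of $U_A$ are positively correlated under $\Pr_{A,z}$. The value $\mu_v(A,z)$ is nondecreasing in $z$ and nonincreasing in $A$.*

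(b) *If $\mu_v(A,z)\le1/2$ whenever $z_v>0$, then*
$$\nu[e^{-ty(C)};C\cap A=\emptyset,\ z(C)\ge2L]\le e^{-L}\nu(z(C)\ge2L).$$

(c) *If $w$ is supported on $H$ and $A\sim\mathrm{Po}(\beta w)$, then for every fixed $z$,*
$$\mathbb E\,w\big(\{v:\mu_v(A,z)>e^{-a/8}\}\big)\le\frac{16z(V)}{a\beta}.$$

**Proof.** *Part (a).* Add a vertex $f$ joined to each $v$ with probability $1-e^{-z_v}$. Conditioned on $f\not\leftrightarrow A\cup\{g\}$, the edges of $G^+$ have law $\Pr_{A,z}$. Lemma 1 gives the positive correlation, and hence monotonicity in $z$.

Adding $s$ to $A$ amounts to conditioning further on $f\not\leftrightarrow s$. By Lemma 1, this cannot increase the probability of $v\in U_A$. Since $U_{A\cup\{s\}}\subseteq U_A$, monotonicity in $A$ follows.

*Part (b).* Fix a user $u$ and a set $C\subseteq V\setminus A$ containing $u$. Let $Z'$ be the analogue of $Z_A(z)$ in $G^+-C$. Deleting $C$ can only disconnect more vertices. Jensen's inequality therefore gives
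$$Z'\ge\mathbb E\,e^{z(U_A\setminus C)}=Z_A(z)\,\mathbb E_{A,z}\,e^{-z(U_A\cap C)}\ge Z_A(z)e^{-z(C)/2}.$$
Writing $C_u^+$ for the cluster in $G^+$, we obtain
$$\Pr\nolimits_{A,z}[C_u^+=C]=\Pr[C_u^+=C]\,e^{z(C)}\frac{Z'}{Z_A(z)}\ge\Pr[C_u=C]\,e^{-ty(C)}e^{z(C)/2}.$$
Sum over sets with $z(C)\ge2L$. The sum on the left is at most $\Pr_{A,z}[z(C_u)\ge2L]$. By Harris' inequality this is at most $\Pr[z(C_u)\ge2L]$, because the density is decreasing in the edges. Multiply by $b(u)$ and sum over $u$.

*Part (c).* Define
$$A^*=\{s\in A:\mu_s(A\setminus\{s\},z)>e^{-a/8}\}.$$
For $X\subseteq A^*$, part (a) gives
$$\Pr\nolimits_{A^*\setminus X,z}[X\subseteq U_{A^*\setminus X}]\ge e^{-a|X|/8}.$$
The density of this measure is at most $e^{z(V)}$. For the terminal set $A^*\cup\{g\}$, it follows that
$$\kappa(X)\le z(V)+a|X|/8.$$
Also $\kappa(\{s\})\ge a$ for every $s\in A^*$. In a random bipartition, the side not containing $g$ is a uniform subset of $A^*$. Lemma 4 yields
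$$a|A^*|/8\le z(V)+a|A^*|/16,\qquad\text{so}\qquad|A^*|\le16z(V)/a.$$

We finish with the leave-one-out argument used in randomized linear programming [18]. Let $q_v=\Pr[\mu_v(A\setminus\{v\},z)>e^{-a/8}]$. This event is independent of whether $v\in A$, and $\mu_v(A,z)=0$ when $v\in A$. Therefore
$$\beta w_v\Pr[\mu_v(A,z)>e^{-a/8}]=\beta w_ve^{-\beta w_v}q_v\le(1-e^{-\beta w_v})q_v=\Pr[v\in A^*].$$
Sum over $v$. □

**Lemma 8.** *Let $w$ be supported on $H$, with $c(w)\le Q$, and let $A\sim\mathrm{Po}(\beta w)$. There is a vector $0\le\tilde w\le w$, depending on $A$, such that $\mathbb E\,c(\tilde w)\le c(w)/32$ and, for every outcome $A$,*
$$\nu[e^{-ty(C)};C\cap A=\emptyset,\ w(C)-\tilde w(C)\ge1/4]\le4J^2e^{-L}M.$$

**Proof.** Partition $H$ into at most $J$ classes whose costs differ by a factor of at most $e^{a/16}$. Fix a class, let $\bar c$ be its largest cost, and let $\bar w$ be the restriction of $w$ to it.

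Order the class as $v_1,v_2,\dots$ by nonincreasing cost. Let $w^{[i]}$ be the restriction of $w$ to the first $i$ vertices. Call $v_i$ *bad* if
$$\mu_{v_i}(A,hw^{[i]})>e^{-a/8}.$$
By Lemma 7(a) and (c), the expected weight of the bad vertices in each prefix is at most $16h/(a\beta)=1/64$ of the weight of that prefix. The cost vector is a nonnegative combination of indicators of prefixes. Hence the expected cost of $\bar w$ on bad vertices is at most $c(\bar w)/64$.

Let $z'$ equal $h\bar w$ on the other vertices and zero on the bad ones. Raise the coordinates from $0$ to $z'$ in the chosen order. Lemma 7(a) bounds each derivative of $\ln Z_A$ along the way by $e^{-a/8}$. Thus
$$\ln Z_A(z')\le e^{-a/8}z'(V)\le e^{-a/16}c(z')/\bar c.$$

Now choose $z$ to maximize
$$\frac{c(z)}{2\bar c}-\ln Z_A(z)\qquad\text{over }0\le z\le h\bar w.$$
If $z_v>0$, optimality gives $\mu_v(A,z)\le c(v)/(2\bar c)\le1/2$. Thus Lemma 7(b) applies to $z$. Comparing with $z'$ and using $\ln Z_A(z)\ge0$ gives
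$$c(z)\ge(1-2e^{-a/16})c(z')\ge\tfrac{63}{64}c(z').$$
Consequently, $\mathbb E\,c(z)\ge\frac{31}{32}h\,c(\bar w)$.

Let $z^{(j)}$ be the vector obtained for class $j$, and put
$$\tilde w=w-\frac1h\sum_jz^{(j)}.$$
This has the required expected cost. If $w(C)-\tilde w(C)\ge1/4$, then $z^{(j)}(C)\ge h/(4J)=2L$ for some $j$. For each $j$,
$$\nu(z^{(j)}(C)\ge2L)\le\nu(w(C)\ge1/(4J))\le4J\Lambda(w)\le4JM.$$
Apply Lemma 7(b) and sum over the classes. □

#### 3.3.6. Theoretical Guarantee

**Theorem 1.** *On an undirected network, Algorithm 1 returns a set of cost $O(aQ)$. If $\mathbb B(O)\ge T_1$, then with any prescribed probability below one its benefit is at least $(1-\epsilon/2)\mathbb B(O)$.*

**Proof.** Suppose first that $\ln R>L^2$. Then $a\ge L$, and the output costs at most $(L+1)Q$. Its benefit is at least $(1-e^{-L})(\mathbb B(O)-\tau)-\tau$, which suffices.

Otherwise $J=O(L)$. The set $A$ costs at most $8\beta Q$. The vector
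$$\bar x=2x+2w_0+2Lw_N$$
costs at most $(4t+4)Q$. Lemma 2 gives the cost bound.

Consider one trial in round $i$, and apply Lemma 8 to $w_i$. By Markov's inequality, with probability at least $1/2$ both
$$c(A_i)\le4\beta c(w_i)\qquad\text{and}\qquad c(\tilde w)\le c(w_i)/8$$
hold. In that case $4\tilde w$ is a feasible choice for $w_{i+1}$. On $\mathcal F_i$, the inequality $w_i(C)-\tilde w(C)<1/4$ implies $4\tilde w(C)>1$. Hence, once one trial succeeds, the selected pair satisfies
$$D_i\le4J^2e^{-L}M+\tau.$$
Repeating the trials makes this hold in all rounds with the prescribed probability.

A cluster of $\mathcal F_0$ missed by $A$ either leaves the families $\mathcal F_i$ because some $w_{i+1}(C)<1/2$, or belongs to $\mathcal F_N$. We have $\bar x\ge ty$, and $\bar x(C)\ge L$ on $\mathcal F_N$. Also $\nu(\mathcal F_0)\le2\Lambda(w_0)\le2M$. Therefore
$$\nu[e^{-\bar x(C)};C\in\mathcal F_0,\ C\cap A=\emptyset]\le2\sum_iD_i+2e^{-L}M=O(NJ^2)e^{-L}M.$$
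Outside $\mathcal F_0$, inequality (1) gives $e^{-\bar x(C)}\le F(x(C),w_0(C))$.

By Lemmas 2 and 6, the output has benefit at least
$$\Phi(x,w_0)-O(NJ^2)e^{-L}M\ge\mathbb B(O)-O(L^2\log L)e^{-L}M.$$
Finally, $M\le4\mathbb B(O)$ and $e^{-L}\le\epsilon e^{-L/2}$. For large $L_0$, the loss is at most $\epsilon\mathbb B(O)/2$. □

**Theorem 2.** *Consider MBT under the Independent Cascade model on an undirected network with arbitrary positive costs and nonnegative benefits. Let $0<\epsilon\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 returns sets $S_1\subseteq\dots\subseteq S_k$ such that, for every $i$,*

(a) $\mathbb B(S_i)\ge(1-\epsilon)T_i$;

(b) $c(S_i)\le O\big(\sqrt{\ln(1/\epsilon)}+(\ln(1/\epsilon)\ln R)^{1/3}\big)\,c(S_i^*)$.

*Its running time is polynomial in the input size, $1/\epsilon$, $\Gamma/T_1$ and $\ln(1/\delta)$.*

**Proof.** Take the power of two $Q\in[2c(S_i^*),4c(S_i^*))$. For this budget, $S_i^*\subseteq P$, its raised cost is at most $Q$, and the raised costs differ by a factor of at most $R$. Theorem 1 gives $\mathbb B(Y_Q)\ge(1-\epsilon/2)T_i$. Thus $Q_i$ exists and is less than $4c(S_i^*)$.

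The estimate for $Y_{Q_i}$ proves (a). Summing the costs over the powers of two up to $Q_i$ gives $c(S_i)=O(aQ_i)$, which proves (b). The values $Q_i$ are nondecreasing, so the sets are nested.

There are polynomially many budgets, and $\Gamma/\tau=O(\epsilon^{-2}\Gamma/T_1)$. Step 3 of Algorithm 1 is reached only when $a\le2L$, so it needs $\mathrm{poly}(1/\epsilon)$ simulations per vertex, up to logarithmic factors. Dividing $\delta$ among all estimates and trials completes the proof. □

## 4. Discussion

**Comparison with greedy selection.** The improvement cannot come from a sharper analysis of the rule used by ESSM. Take a star whose center has benefit $1$ and cost $3$, with many leaves of benefit $0$ and cost $1$. Let every edge have probability $1/2$, and let the threshold be $1$. Selection by truncated marginal benefit per unit cost always prefers a leaf. It spends at least $\log_2(1/\epsilon)$ to reach $1-\epsilon$, while the optimum is $3$.

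**Source of the exponents.** Loosely connected seeds cost a factor $O(a)$. Tightly connected seeds cost $O(L/a)$ within one cost class, and combining the classes multiplies this by $J=O(1+\ln R/a)$. Our choice of $a$ balances these terms. The factor $J$ is the only reason that the bound for arbitrary costs is weaker than the bound for comparable costs.

**Scope.** Symmetry of the probabilities is essential. In particular, the theorem does not cover the weighted cascade rule $p(u,v)=1/|N_{in}(v)|$, even on an undirected underlying graph. For fixed $\epsilon$ and a very large cost ratio, it gives no improvement over $O(\log(1/\epsilon))$. The constants and polynomial degrees are large, and we report no experiments.

## 5. Conclusions and Future Work

We have shown that the set cover barrier for MBT does not persist in undirected networks. With arbitrary costs and benefits, one nested family reaches every threshold up to an inverse-polynomial relative error at $O(\log^{2/3}n)$ times the optimal cost. This takes polynomial time whenever $\Gamma/T_1$ is polynomially bounded.

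Two questions remain open. The first is whether the dependence on the cost ratio can be removed. The second is whether undirected networks admit a constant factor independent of $\epsilon$. We have neither such an algorithm nor a lower bound that excludes it.
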